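# A Short Proof of a Newton-Kantorovich Theorem for Nonsmooth Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Amaral, Santos, Silva and Souza for a modified Newton-secant method in Banach spaces. The theorem assumes a Hölder derivative and a controlled approximation of it, a bound on divided differences, the Aubin property for the first linearization, and smallness conditions on the constants. We keep all the constants and the ball of convergence. The only tools are the mean value inequality and geometric series. Three points left implicit in the published statement are made explicit: the hypotheses must hold on a large enough ball, the iterates must be chosen suitably, and $0^0$ must be read as $0$. Examples show that none of the three can be dropped.

**Keywords:** Newton-Kantorovich theorem, Newton-secant method, generalized equations, Aubin property, divided differences.

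**AMS Subject Classification:** 65K15; 49M15; 49J53.

## 1 Introduction

This note concerns the generalized equation

$$f(x)+g(x)+F(x)\ni 0 \tag{1.1}$$

in Banach spaces $\mathbb X$ and $\mathbb Y$. Here $f:\mathbb X\to\mathbb Y$ is Fréchet differentiable, $g:\mathbb X\to\mathbb Y$ is continuous and has divided differences, and $F:\mathbb X\rightrightarrows\mathbb Y$ has closed graph. Systems of inequalities, complementarity problems and variational inequalities can all be written in this form; see [7].

The Newton-secant method linearizes $f$ by its derivative and $g$ by a divided difference. Cătinaş [2] studied it for equations, and Geoffroy and Piétrus [9] for inclusions. Extending work of Rokne [11], Amaral, Santos, Silva and Souza [1] replaced $f'(x_k)$ by an approximation $A(x_k)$, which gives the iteration

$$f(x_k)+g(x_k)+\big(A(x_k)+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad k\ge1. \tag{1.2}$$

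Their main result [1, Theorem 2] derives the existence of a solution, and the convergence of (1.2) to it, from data at the starting points. We know of no proof of it other than theirs.

Kantorovich-type theorems under other hypotheses are due to Dontchev [5], Cibulka et al. [3], Ferreira and Silva [8] and, for the semismooth\* Newton method, Roubal [12]. A local analysis of a constrained Broyden variant of (1.2) is given in [4].

The proof in [1] combines a Hölder-Taylor formula, identities for second order divided differences and a cited fixed point theorem for multifunctions. We retain two of its ideas: comparison with a scalar sequence $\{t_k\}$, which goes back to Kantorovich, and the treatment of each step as a perturbation of the first linearized inclusion, as in [5].

Our simplification is to measure all distances from $x_1$. No increment of $\{t_k\}$ exceeds the first one, so, with the parameter $s$ of the theorem,

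$$\|x_k-x_1\|\le t_k-t_1\le\min\{t_{k-1},\,s/2\}.$$

With this bound, the mean value inequality with the derivative frozen at $x_1$ is accurate enough, and no Taylor formula is needed. A single residual estimate then keeps the construction inside the Aubin neighborhoods, bounds the next step, and shows that the limit is a solution. The fixed point theorem is replaced by a short iteration, which we write out.

Section 2 contains the definitions and this iteration. Section 3 states and proves the theorem, with the three clarifications listed in the abstract. Section 4 shows that they are needed, and Section 5 concludes.

## 2 Preliminaries

We write $\mathbb B_r(x)$ and $\mathbb B_r[x]$ for open and closed balls, $\mathcal L(\mathbb X,\mathbb Y)$ for the bounded linear operators, and $e(C,D)=\sup_{x\in C}d(x,D)$ for the excess of $C$ over $D$.

**Definition 1.** Divided differences of $g$ of first and second order are operators $[x,y;g]\in\mathcal L(\mathbb X,\mathbb Y)$ and $[x,y,z;g]$ such that

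$$[x,y;g](y-x)=g(y)-g(x),\qquad [x,y,z;g](z-x)=[y,z;g]-[x,y;g].$$

Suppose that $\|[x,y,z;g](z-x)\|\le\overline M$ on some set, that is,

$$\|[y,z;g]-[x,y;g]\|\le\overline M. \tag{2.1}$$

Then, on that set,

$$\|g(z)-g(y)-[x,y;g](z-y)\|\le\overline M\|z-y\|,\qquad \|[u,v;g]-[x,y;g]\|\le2\overline M. \tag{2.2}$$

For the first inequality, write $g(z)-g(y)=[y,z;g](z-y)$. For the second, compare both operators with $[y,u;g]$. Remark 3 shows that it is enough to assume (2.1) for distinct points.

**Definition 2.** Let $P:\mathbb X\rightrightarrows\mathbb Y$ and $0\in P(\bar x)$. The inverse $P^{-1}$ is Aubin continuous at $0$ for $\bar x$, with modulus $\kappa>0$ and radii $a,b>0$, if

$$e\big(P^{-1}(y)\cap\mathbb B_a(\bar x),\,P^{-1}(y')\big)\le\kappa\|y-y'\|\qquad\text{for all }y,y'\in\mathbb B_b(0).$$

The next lemma is the classical iteration of Lyusternik and Graves [10]. It is a version of the fixed point theorem of Dontchev and Hager [6], and we prove it in full.

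**Lemma 1.** *Let $P$ be as in Definition 2 and have closed graph. Let $\mathbb B_r(u)\subset\mathbb B_a(\bar x)$ and $y\in P(u)\cap\mathbb B_b(0)$. Suppose that $R:\mathbb B_r(u)\to\mathbb B_b(0)$ is Lipschitz with constant $\ell$, where $0<\kappa\ell<1$, and that*

$$\kappa\|R(u)-y\|<(1-\kappa\ell)r.$$

*Then $R(v)\in P(v)$ for some $v\in\mathbb B_r(u)$.*

*Proof.* Put $q=\kappa\ell$ and $\rho_j=(1-q)q^jr$, so that $\sum_{j\ge0}\rho_j=r$. Starting from $(u_0,y_0)=(u,y)$, we construct points with

$$u_j\in\mathbb B_r(u),\qquad y_j\in P(u_j)\cap\mathbb B_b(0),\qquad \kappa\|R(u_j)-y_j\|<\rho_j.$$

Given $(u_j,y_j)$, set $y_{j+1}=R(u_j)$. The Aubin property provides $u_{j+1}\in P^{-1}(y_{j+1})$ with $\|u_{j+1}-u_j\|<\rho_j$. Then $\|u_{j+1}-u\|<\rho_0+\dots+\rho_j<r$ and

$$\kappa\|R(u_{j+1})-y_{j+1}\|\le q\|u_{j+1}-u_j\|<\rho_{j+1},$$

so the construction continues. Since $\sum_j\|u_{j+1}-u_j\|<r$, the points $u_j$ converge to some $v\in\mathbb B_r(u)$, and $y_j\to R(v)$. The graph of $P$ is closed, so $R(v)\in P(v)$. □

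## 3 Newton-Kantorovich theorem

Conditions (i)–(v) below are those of [1, Theorem 2]. In (3.2) we use the convention $0^0=0$, so that $\|f'(x_1)-A(x_1)\|\le m$ for every $\upsilon\in[0,1]$.

**Theorem 1.** *Let $x_0,x_1\in\mathbb X$ and $\eta>0$, and let $\mathcal O$ be a neighborhood of $x_1$. Let $f$ be Fréchet differentiable on $\mathcal O$, let $g$ be continuous with first and second order divided differences on $\mathcal O$, and let $F$ have closed graph. Assume the following.*

*(i) For some $K,\overline M>0$ and $\xi\in[0,1]$, and all $x,y,z\in\mathcal O$,*

$$\|f'(x)-f'(y)\|\le K\|x-y\|^\xi,\qquad \|[x,y,z;g](z-x)\|\le\overline M. \tag{3.1}$$

*(ii) For some $M>0$, $m\ge0$ and $\upsilon\in[0,1]$, the operators $A(x)\in\mathcal L(\mathbb X,\mathbb Y)$ satisfy*

$$\|f'(x_1)-A(x)\|\le M\|x_1-x\|^\upsilon+m,\qquad x\in\mathcal O. \tag{3.2}$$

*(iii) A point $x_2$ satisfies (1.2) for $k=1$, and $\|x_1-x_0\|\le\eta/2$, $\|x_2-x_1\|\le\eta/2$. The inverse of*

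$$P(x):=f(x_1)+g(x_1)+\big(A(x_1)+[x_0,x_1;g]\big)(x-x_1)+F(x)$$

*is Aubin continuous at $0$ for $x_2$, with modulus $\kappa$ and radii $a,b$.*

*(iv) Some $s>\eta$ satisfies*

$$2s-\frac\eta2<a,\qquad \frac K{\xi+1}s^{\xi+1}+ms+(Ms^\upsilon+2m)s+3\overline Ms\le b,$$

$$\kappa(Ms^\upsilon+2m+2\overline M)<1,\qquad s(h-1)+\eta\le0,$$

*where*

$$h:=\frac{\kappa\big(\frac K{\xi+1}\eta^\xi+Ks^\xi+Ms^\upsilon+m+\overline M\big)}{1-\kappa(Ms^\upsilon+2m+2\overline M)}. \tag{3.3}$$

*(v) The sequence $\{t_k\}$ is given by $t_0=0$, $t_1=\eta/2$, $t_2=\eta$ and, for $k\ge2$,*

$$t_{k+1}-t_k=\frac{\kappa\big(\frac K{\xi+1}(t_k-t_{k-1})^\xi+Kt_{k-1}^\xi+Mt_{k-1}^\upsilon+m+\overline M\big)}{1-\kappa(Mt_k^\upsilon+2m+2\overline M)}\,(t_k-t_{k-1}). \tag{3.4}$$

*Then $\{t_k\}$ increases to a limit $t^*<s$. Provided that*

$$U:=\mathbb B_{t^*-t_1}(x_1)\subset\mathcal O, \tag{3.5}$$

*the points $x_0,x_1,x_2$ extend to a sequence $\{x_k\}\subset\mathbb B_{t^*}(x_0)$ that satisfies (1.2) and converges to a solution $x_*\in\mathbb B_{t^*}(x_0)$ of (1.1).*

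*Remark 1.* The size of $\mathcal O$ is not specified in [1], but the proof there applies (3.1) and (3.2) at all the iterates. Condition (3.5) makes this requirement explicit. The ball $U$ lies inside the ball $\mathbb B_{t^*}(x_0)$ of the conclusion. The same proof constructs one admissible sequence, which is the meaning of "well defined" in [1]. It also uses $\|f'(x_1)-A(x_1)\|\le m$, in [1, (3.16)]. Section 4 shows that the statement is false if any of these three readings is abandoned.

We abbreviate

$$d_k=t_{k+1}-t_k,\qquad \alpha(t)=Kt^\xi+Mt^\upsilon+m+\overline M,\qquad \beta(t)=Mt^\upsilon+2m+2\overline M.$$

The functions $\alpha$ and $\beta$ are positive and nondecreasing for $t>0$. In this notation (3.4) reads

$$\big(1-\kappa\beta(t_k)\big)d_k=\kappa\Big(\alpha(t_{k-1})+\tfrac K{\xi+1}d_{k-1}^{\,\xi}\Big)d_{k-1}. \tag{3.6}$$

The proof consists of two lemmas and a passage to the limit.

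**Lemma 2.** *Under (iv) and (v), we have $0<h<1$ and $0<d_k\le h^{k-1}\eta/2$ for $k\ge1$. Hence $\{t_k\}$ increases to a limit $t^*<s$, and*

$$t^*-t_1\le s/2,\qquad t_k-t_1\le t_{k-1}\quad(k\ge1). \tag{3.7}$$

*Proof.* Condition (iv) gives $0<h<1$ and $\eta/(1-h)\le s$. We have $d_1=\eta/2$. Suppose that the bounds hold for $d_1,\dots,d_{k-1}$. Then $d_{k-1}\le\eta$ and

$$t_k-t_1\le\frac{\eta}{2(1-h)}\le\frac s2,$$

so $t_k<s$. Comparing (3.4) with (3.3) gives $0<d_k\le hd_{k-1}$, which completes the induction. The display then yields $t^*-t_1\le s/2$, and so $t^*<s$. The last inequality in (3.7) is just $d_{k-1}\le\eta/2$. □

Next put $\varphi=f+g$ and

$$T_k=A(x_k)+[x_{k-1},x_k;g],\qquad L_k(x)=\varphi(x_k)+T_k(x-x_k),\qquad R_k=L_1-L_k.$$

Then $P=L_1+F$ has closed graph, and (1.2) is equivalent to $R_k(x_{k+1})\in P(x_{k+1})$. Note that $x_0,x_1\in U$, because $t^*>\eta$.

We need only one pair of estimates. *If $k\ge1$, $t>0$, $x_{k-1}\in U$ and $x_k,z\in U\cap\mathbb B_t[x_1]$, then*

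$$\|\varphi(z)-L_k(z)\|\le\alpha(t)\|z-x_k\|,\qquad \|T_k-T_1\|\le\beta(t). \tag{3.8}$$

Indeed, $\|f'(x)-f'(x_1)\|\le Kt^\xi$ on the convex set $U\cap\mathbb B_t[x_1]$, so the mean value inequality gives

$$\|f(z)-f(x_k)-f'(x_1)(z-x_k)\|\le Kt^\xi\|z-x_k\|.$$

By (3.2), replacing $f'(x_1)$ with $A(x_k)$ adds at most $Mt^\upsilon+m$ to the constant. By (2.2), the terms in $g$ add at most $\overline M$. This proves the first estimate. The second follows from $\|A(x_k)-A(x_1)\|\le(Mt^\upsilon+m)+m$ and (2.2).

**Lemma 3.** *Under (i)–(v) and (3.5), the points $x_0,x_1,x_2$ extend to a sequence in $U$ that satisfies (1.2) and $\|x_{k+1}-x_k\|\le d_k$ for all $k\ge0$, with strict inequality for $k\ge2$.*

*Proof.* Let $k\ge2$, and suppose that $x_0,\dots,x_k$ satisfy

$$\|x_{j+1}-x_j\|\le d_j\quad(0\le j<k),\qquad y:=R_{k-1}(x_k)\in P(x_k)\cap\mathbb B_b(0). \tag{3.9}$$

For $k=2$ this is (iii), since $R_1=0$. By (3.7),

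$$\|x_j-x_1\|\le t_j-t_1\le t_{j-1}\qquad(1\le j\le k). \tag{3.10}$$

In particular, $x_0,\dots,x_k\in U$. We check the hypotheses of Lemma 1 for $\bar x=x_2$, $u=x_k$, $r=d_k$ and $R=R_k$.

*Lipschitz constant.* The affine map $R_k$ has linear part $T_1-T_k$. By (3.8) we may take $\ell=\beta(t_k)$, and $\kappa\ell\le\kappa\beta(s)<1$.

*Neighborhoods.* Since $(s+\eta)/2<2s-\eta/2<a$, we have

$$\mathbb B_{d_k}(x_k)\subset U\subset\mathbb B_{s/2}(x_1)\subset\mathbb B_a(x_2).$$

For $x\in\mathbb B_{d_k}(x_k)$, write $R_k(x)=L_1(x_k)-\varphi(x_k)+(T_1-T_k)(x-x_k)$. Both $\|x_k-x_1\|$ and $\|x-x_k\|$ are at most $s/2$, so (3.8) and (iv) give

$$\|R_k(x)\|\le\big(\alpha(s)+\beta(s)\big)\frac s2=\frac K2s^{\xi+1}+Ms^{\upsilon+1}+\frac32(m+\overline M)s<b.$$

*Initial defect.* We have $R_k(x_k)-y=L_{k-1}(x_k)-\varphi(x_k)$. By (3.10), both $x_{k-1}$ and $x_k$ lie in $\mathbb B_{t_{k-1}}[x_1]$. Hence (3.8) and (3.6) give

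$$\kappa\|R_k(x_k)-y\|\le\kappa\,\alpha(t_{k-1})\,d_{k-1}<(1-\kappa\ell)\,d_k.$$

Lemma 1 now provides $x_{k+1}\in\mathbb B_{d_k}(x_k)$ with $R_k(x_{k+1})\in P(x_{k+1})\cap\mathbb B_b(0)$. This gives (1.2), and also (3.9) with $k+1$ in place of $k$. □

*Proof of Theorem 1.* The assertion about $\{t_k\}$ is Lemma 2. The sequence of Lemma 3 satisfies $\sum_{k\ge1}\|x_{k+1}-x_k\|<t^*-t_1$, so it converges to a point $x_*\in U\subset\mathbb B_{t^*}(x_0)$. By (3.8),

$$\|L_k(x_{k+1})-\varphi(x_{k+1})\|\le\alpha(s)\,d_k\to0.$$

Since $\varphi$ is continuous on $U$, it follows that $L_k(x_{k+1})\to\varphi(x_*)$. Now $-L_k(x_{k+1})\in F(x_{k+1})$ and $F$ has closed graph, so $-\varphi(x_*)\in F(x_*)$. □

**Corollary 1.** *Under (i)–(v) and (3.5), the sequence constructed above satisfies*

$$\|x_k-x_*\|\le t^*-t_k\le\frac{\eta\,h^{k-1}}{2(1-h)},\qquad k\ge1.$$

*Proof.* Sum the bounds of Lemmas 2 and 3 from $k$ onwards. □

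*Remark 2.* The Hölder condition was used only with $y=x_1$. Continuity of $A$, which [1] invokes when passing to the limit, was not used. The Taylor term $\frac K{\xi+1}d_{k-1}^{\,\xi}$ in (3.6) served only to make one inequality strict.

*Remark 3 (coinciding nodes).* In [1], Definition 1 is stated for distinct points, with $[x,x;g]=g'(x)$ when this derivative exists. The proof there does not discuss coincidences. We show that (2.2) holds on the open set $U$, whenever its terms are defined, even if (2.1) is assumed only for pairwise distinct points.

For $x\ne y$ and $p\in\{x,y\}$ we have

$$\|g(z)-g(p)-[x,y;g](z-p)\|\le\overline M\|z-p\|,\qquad z\in U. \tag{3.11}$$

Indeed, the left side vanishes if $z\in\{x,y\}$. Otherwise, compare $[x,y;g]$ with $[y,z;g]$ if $p=y$, and with $[z,x;g]$ if $p=x$.

If $g'(p)$ exists, letting $z\to p$ along rays in (3.11) gives $\|g'(p)-[x,y;g]\|\le\overline M$. This extends (2.1) to the cases $x=y$ and $y=z$, and hence (3.11) to the case $x=y$. The first inequality of (2.2) follows.

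For the second, suppose first that $[x,y;g]$ and $[u,v;g]$ have no common node. Then the comparison with $[y,u;g]$ is valid. If they have a common node $p$, subtract the two instances of (3.11) and let $z-p$ range over a small ball.

Finally, if $x_k=x_{k-1}$ for some $k\ge2$, then (1.2) says that $x_k$ solves (1.1). The method stops, and the sequence is continued as a constant. So an undefined operator $[x_k,x_k;g]$ is never needed.

## 4 Examples

The following examples justify the three readings in Remark 1. In each, $\mathbb X=\mathbb Y=\mathbb R$, $g=0$, $\xi=1$ and $K=m=\overline M=\varepsilon$, with $\varepsilon>0$ small. The radii $a$ and $b$ can be taken arbitrarily large.

*Example 1 (the neighborhood cannot be arbitrary).* Let $f(x)=\min\{x-1,-1/2\}$, $F\equiv\{0\}$, $A\equiv1$ and $\mathcal O=(-1/2,1/2)$. Take

$$x_0=\tfrac14,\quad x_1=0,\quad x_2=1,\quad \eta=2,\quad s=4,\quad \kappa=\upsilon=1,\quad M=\varepsilon.$$

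Then $P(x)=\{x-1\}$, and $h\to0$ as $\varepsilon\to0$. Thus (i)–(v) hold, but $f$ has no zero.

*Example 2 (the iterates must be chosen).* Let $f=0$, $A\equiv0$, $F\equiv\mathbb R$ and $\mathcal O=\mathbb R$, with the starting points and constants of Example 1. Conditions (i)–(v) and (3.5) hold. However, every sequence satisfies (1.2), including the divergent ones.

*Example 3 (the convention $0^0=1$ is not admissible).* Let $f(x)=3x$, $F\equiv\{0\}$ and $\mathcal O=\mathbb R$. Put $A(5)=5$, and $A(x)=1$ for $x\ne5$. Take

$$x_0=4,\quad x_1=5,\quad x_2=2,\quad \eta=6,\quad s=24,\quad \kappa=\tfrac15,\quad \upsilon=0,\quad M=2.$$

If $0^0=1$, then (3.2) holds. Moreover $P(x)=\{5x-10\}$, and $h\to2/3$ as $\varepsilon\to0$, while (iv) allows $h\le3/4$. So all the hypotheses hold. Yet (1.2) forces $x_{k+1}=-2x_k$ for $k\ge2$, and the iterates diverge.

## 5 Conclusions

Read as in Remark 1, the Newton-Kantorovich theorem of [1] follows with its original constants from the estimates (3.8) and the iteration of Lemma 1. The simplification comes from the bounds (3.7), which allow the derivative of $f$ to be frozen at $x_1$ throughout the proof. The Dennis-Moré theorem of [1] is a separate result and has not been considered here.

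## References

[1] V.S. Amaral, P.S.M. Santos, G.N. Silva and S. Souza. A modified Newton-secant method for solving nonsmooth generalized equations. *Math. Model. Anal.*, **29**(2):347–366, 2024.

[2] E. Cătinaş. On some iterative methods for solving nonlinear equations. *Rev. Anal. Numér. Théor. Approx.*, **23**(1):47–53, 1994.

[3] R. Cibulka, A.L. Dontchev, J. Preininger, T. Roubal and V. Veliov. Kantorovich-type theorems for generalized equations. *J. Convex Anal.*, **25**(2):459–486, 2018.

[4] P.C. da Silva Junior, O.P. Ferreira and G.N. Silva. Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations. arXiv:2503.06206, 2025.

[5] A.L. Dontchev. Local analysis of a Newton-type method based on partial linearization. *Lect. Appl. Math.*, **32**:295–306, 1996.

[6] A.L. Dontchev and W.W. Hager. An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc.*, **121**(2):481–489, 1994.

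[7] A.L. Dontchev and R.T. Rockafellar. *Implicit Functions and Solution Mappings: A View from Variational Analysis*. Springer, 2009.

[8] O.P. Ferreira and G.N. Silva. Kantorovich's theorem on Newton's method for solving strongly regular generalized equation. arXiv:1604.04569, 2016.

[9] M.H. Geoffroy and A. Piétrus. Local convergence of some iterative methods for generalized equations. *J. Math. Anal. Appl.*, **290**(2):497–505, 2004.

[10] L.M. Graves. Some mapping theorems. *Duke Math. J.*, **17**:111–114, 1950.

[11] J. Rokne. Newton's method under mild differentiability conditions with error analysis. *Numer. Math.*, **18**(5):401–412, 1971.

[12] T. Roubal. On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177, 2026.
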